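# A Lattice Law of Probability that Fails in an Infinite Database

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lattices of variables in which any two elements are independent given their meet, so that functional dependence determines conditional independence. Independence may be understood as in a relational database or as in probability theory, and on finite sample spaces the two give the same lattices. In general they do not: there is a finite inference rule that holds in such lattices on every probability space but fails in an infinite database. The probabilistic lattices have no first-order axiomatization, and their valid rules are not recursively enumerable.

## 1 Introduction

The note *A Lattice Approach to Bayesian Networks* (Anonymous, n.d.) proposes to treat conditional independence through functional dependence, as in relational databases, and suggests that lattices can carry this treatment to infinite systems. The proposal has its best chance in lattices where any two elements are independent given their meet. The note finds this property in its Theorem 24 and, for ancestor sets, calls it spatial locality. In such a lattice every independence can be read off from the ordering. We ask whether probability then leaves any trace, or whether these are just the lattices that come from databases.

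On finite sample spaces it leaves no trace (Theorem 4). On general probability spaces it does. There is a finite rule, that is, an implication between lattice equations, that holds for σ-algebras and fails in a countable database (Theorem 18). No set of first-order axioms describes the probabilistic lattices (Theorem 19), and no effective proof system derives exactly their rules (Theorem 20). These three results assume no discreteness, densities or finite entropy. We do not decide whether every probabilistic lattice comes from a database.

Earlier work comes from three directions. The database lattices are, with the order reversed, the lattices of commuting equivalence relations of Jónsson (1953), also called linear lattices. They are axiomatized by rules (Jónsson, 1959) and have a complete proof system (Haiman, 1985). See Worley (2024) and Herrmann (2025) for recent accounts. Commuting σ-algebras were studied by Yan (1999), in a programme described by Rota (2001), but we know of no earlier linear lattice without a probabilistic representation. Finally, for discrete variables that need not be independent given their meet, probabilistic and database implication differ (Studený, 1992), and probabilistic implication is undecidable (Kühne & Yashfe, 2022; Li, 2023). Those arguments use entropy or finite groups. Here the finiteness has to be extracted from measurability.

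## 2 Two kinds of independence in a lattice

Think of a nonempty set $\Omega$ as the rows of a table, and read $\omega\sim_A\omega'$ as saying that two rows agree on the attribute $A$. Larger lattice elements carry more information.

**Definition 1** *A* relational representation *of a lattice is an injective map $A\mapsto{\sim_A}$ into the equivalence relations on $\Omega$ that satisfies:*

**Join** $\omega\sim_{A\vee B}\omega'$ *if and only if $\omega\sim_A\omega'$ and $\omega\sim_B\omega'$.*

**Independence** $\omega\sim_{A\wedge B}\omega'$ *if and only if $\omega\sim_A\omega''\sim_B\omega'$ for some $\omega''$.*

*A* probabilistic representation *is an injective map $A\mapsto\mathcal F_A$ into the sub-σ-algebras, modulo null sets, of an arbitrary probability space that satisfies:*

**Join** $\mathcal F_{A\vee B}$ *is generated by $\mathcal F_A$ and $\mathcal F_B$.*

**Independence** $\mathcal F_A$ *and $\mathcal F_B$ are independent given $\mathcal F_{A\wedge B}$.*

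*A lattice is* relational *or* probabilistic *if it has a representation of that kind.*

In a probabilistic representation $\mathcal F_{A\wedge B}=\mathcal F_A\cap\mathcal F_B$. Also, $(A\perp B\mid C)$ holds exactly when $(A\vee C)\wedge(B\vee C)=C$. The relational counterpart is in Kohlas (2018).

**Example 2** *In a Bayesian network two ancestral sets are independent given their intersection (Andersson et al., 1995). If distinct ancestral sets carry distinct information, they represent a distributive lattice.*

**Example 3** *The normal subgroups of a group, ordered by reverse inclusion, are represented relationally by their coset partitions. If the group is compact and metrizable, the closed normal subgroups form a sublattice, which the quotient maps represent probabilistically under Haar measure. Indeed, conditioning on the coset of $N$ is averaging over $N$, and averaging over $N$ and then over $N'$ is averaging over $NN'$.*

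**Theorem 4** *Every relational representation on a finite set is a probabilistic representation under a suitable strictly positive distribution. Conversely, a probabilistic representation on a finite set is relational on the support.*

**Proof.** After adding a bottom and a top if necessary, $\sim_0$ has one class and $\sim_1$ is equality. The lattice is finite, and it is modular (Jónsson, 1953). For $A\le B$ let $n_{A,B}(\omega)$ count the $B$-classes inside the $A$-class of $\omega$. Sending an $(A\vee B)$-class to the $B$-class containing it shows that $n_{A,A\vee B}=n_{A\wedge B,B}$. This map is injective by Join and surjective by Independence.

Let $w_{A,B}$ be the product of the functions $n$ over the steps of a maximal chain from $A$ to $B$. By the Jordan–Hölder theorem for modular lattices (Birkhoff, 1967), the steps of two such chains can be matched by sequences of transpositions. So the chain does not matter. Transposing a whole chain gives $w_{A,A\vee B}=w_{A\wedge B,B}$.

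Choose a row by going up a maximal chain and selecting a subclass uniformly at each step. The row $\omega$ has probability $1/w_{0,1}(\omega)$ whichever chain is used. The $B$-class of $\omega$ therefore has probability $1/w_{A,A\vee B}(\omega)$ given its $A$-class, and $1/w_{A\wedge B,B}(\omega)$ given its $(A\wedge B)$-class. These agree, which is Independence.

Conversely, on the support, conditional independence makes every $A$-class meet every $B$-class in the same $(A\wedge B)$-class. ■

## 3 A lattice of normal subgroups

From now on all algebra is over the field $\mathbb F_2$.

**Definition 5** *A* presentation *$\Pi$ is a countable set of operator symbols together with a countable set of polynomial equations between them. It always contains the symbols $s,t,s^{-1},t^{-1},\varphi,\psi,\pi$ and the equations*
$$ss^{-1}=s^{-1}s=tt^{-1}=t^{-1}t=1,\qquad st=ts,\qquad \pi^2=\pi,\qquad \psi\varphi=1. \tag{1}$$
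*It is* aperiodic *if its equations imply $\pi s^it^j\pi=0$ whenever $i>0$, or $i=0$ and $j>0$.*

*A* $\Pi$-algebra *is a commutative unital algebra $K$ with additive maps $K\to K$ satisfying $\Pi$, such that $s$ and $t$ are multiplications by elements of $K$ and $\varphi(x)=x^2$.*

**Example 6** *Let $K=\mathbb F_2[s^{\pm1},t^{\pm1}]$. Let $\pi$ take the constant term, and let $\psi$ be an additive left inverse of $\varphi$. Let $\rho_s$ and $\rho_t$ keep the monomials with positive exponent of $s$ and of $t$, respectively. Let $\Pi_1$ consist of (1) and*
$$t\rho_s=\rho_st,\qquad \pi\rho_r=0,\qquad r\pi=\rho_r r\pi,\qquad r\rho_r=\rho_r r\rho_r\qquad(r=s,t).$$
*Then $K$ is a $\Pi_1$-algebra. By induction these equations give $r^i\pi=\rho_r r^i\pi$ for $i>0$. Hence $\pi t^js^i\pi=\pi\rho_s t^js^i\pi=0$ for $i>0$ and all $j$, and $\pi t^j\pi=0$ for $j>0$. So the finite presentation $\Pi_1$ is aperiodic.*

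For a $\Pi$-algebra $K$, let $G(K)$ consist of the triples $(x,y,z)\in K^{13}\times K^{13\times13}\times K^3$ with $y_{ij}+y_{ji}=x_ix_j$ for $i\ne j$. It is a group under
$$(x,y,z)(x',y',z')=\bigl(x+x',\ (y_{ij}+y'_{ij}+x_ix'_j)_{ij},\ z+z'\bigr).$$
Let $L(K)$ be its lattice of normal subgroups, ordered as in Example 3. Pálfy & Szabó (1995) used a finite group of this kind to separate normal subgroup lattices from subgroup lattices of abelian groups.

A list of functions on $G(K)$ in square brackets *names* the partition that they define, and $0$ is the empty list. A *support* $U$ is a finite list of additive functions of $x$. A *form* with support $U$ is a $K$-valued function $f$ of $(x,y)$ such that $f(gg')+f(g)+f(g')$ depends only on $U(g)$ and $U(g')$. Forms with the same support can be added, and supports can be enlarged. A *key* is one of the functions $0,z_1,z_2,z_1+z_2$. For each key $\kappa$ the partition $[U,f+\kappa]$ is compatible with multiplication, so it belongs to $L(K)$.

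Let $W$ be the span of $1,s,t,st$ in $\mathbb F_2[s,t]$. For $a,b\in W^{13}$ put $ax=\sum a_ix_i$ and $Y_{a,b}=\sum a_ib_jy_{ij}$. Then $Y_{a,b}$ is a form with support $(ax,bx)$, and it is additive in $a$ and in $b$. It also satisfies
$$Y_{ra,b}=Y_{a,rb}\quad(r=s,t),\qquad Y_{a,b}+Y_{b,a}+\sum_i a_ib_i\varphi(x_i)=(ax)(bx). \tag{2}$$

All the meets that we need follow from one observation. Suppose that $C\le A$ and that any row can be changed, keeping its value of $A$, so that a function $w$ takes any prescribed value. Then $A\wedge[C,w]=C$.

Section 4 uses finitely many relations between named elements for each symbol and each equation of $\Pi$, and finitely many others. Each is a functional dependence or a meet of the kind just described, and each holds in $L(K)$ for every $\Pi$-algebra $K$. Let $\Sigma(\Pi)$ be the set of these relations, together with $0\le A$ for each name $A$ that occurs. We regard them as lattice equations with one variable for each name. If $\Pi$ is finite, then $\Sigma(\Pi)$ is finite and computable from $\Pi$.

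**Theorem 7** *If $\Pi$ is aperiodic, then in every probabilistic lattice $\Sigma(\Pi)$ implies $[\pi x_1]=0$.*

The proof takes up Sections 4 to 6. Throughout them we assume, for a contradiction, that $\Pi$ is aperiodic and that elements of a probabilistic lattice satisfy $\Sigma(\Pi)$ with $[\pi x_1]\neq0$.

## 4 Coordinates for the random variables

**Lemma 8** *We may replace the σ-algebras by standard Borel random variables $X_A$ satisfying Join and Independence, with $X_0$ constant and $X_{[\pi x_1]}$ not constant.*

**Proof.** Pass to the countable sublattice generated by the named elements. Choose a countable $\mathbb Q$-algebra $\mathcal A$ of bounded real random variables, and write $\mathcal A_A$ for its $\mathcal F_A$-measurable members. By closing up countably many times we can arrange three things: $\mathcal A$ is closed under each $E[\,\cdot\mid\mathcal F_A]$; the members of $\mathcal A_{A\vee B}$ are functions of those of $\mathcal A_A$ and $\mathcal A_B$; and $\mathcal A_{[\pi x_1]}\ne\mathcal A_0$.

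Let $X_A$ list $\mathcal A_A$. Join holds. For $f\in\mathcal A_A$ we have $E[f\mid\mathcal F_B]\in\mathcal A_{A\wedge B}$, which gives Independence by the monotone class theorem. These countably many statements remain true given almost every value of $X_0$. For a set of values of positive probability $X_{[\pi x_1]}$ is not constant, and we condition on one of them. ■

We say that $A$ *determines* a random variable if that variable is almost surely a Borel function of $X_A$. If both $A$ and $B$ determine it, so does $A\wedge B$. We also use the following principle.

**Freezing** Let $X$ be a function of $Y$, and let $Z$ be independent of $Y$ given $X$. A Borel relation between $Y$ and $Z$ that holds almost surely still does so when $Z$ is replaced by a suitable Borel function of $X$.

To see this, write $Z$, in law, as a function of $X$ and independent noise (Kallenberg, 2002), and fix the noise by Fubini's theorem.

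The next lemma is a measurable version of the classical construction of a group from a plane configuration. Compare Matúš (1999) for finite-valued variables.

**Lemma 9** *There are a compact metrizable abelian group $Q$ of exponent at most 2 and independent Haar distributed $\hat z_1,\hat z_2\in Q$ such that $\hat z_1,\hat z_2,\hat z_1+\hat z_2$ generate the same σ-algebras as $X_{[z_1]},X_{[z_2]},X_{[z_1+z_2]}$.*

**Proof.** Write $X_1,X_{12},X_{123}$, and so on, for the variables of $[z_1]$, $[z_1+z_2]$, $[z_1+z_2+z_3]$, and so on. The seven variables form a Fano plane. Two on a line determine the third, and a variable is independent of any line that misses it.

Fixing almost any value of $X_1$ makes $X_3\mapsto X_{13}$ an isomorphism $\alpha(X_1)$ of standard probability spaces. In the same way $X_{13}\mapsto X_{123}$ is an isomorphism $\beta(X_2)$, and $X_3\mapsto X_{123}$ is an isomorphism $\gamma(X_{12})$. Identify the three spaces, so that $\alpha,\beta,\gamma$ are measurable maps into the Polish group of automorphisms of one space. Each is injective on a set of full measure, because two variables on a line determine the third. As random elements they are pairwise independent, and $\gamma=\beta\alpha$.

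It follows that $\beta\alpha_0$ and $\beta_0\alpha$ have the law of $\gamma$ for almost all values $\alpha_0,\beta_0$. Fix such values and put $\hat z_1=\alpha\alpha_0^{-1}$ and $\hat z_2=\beta_0^{-1}\beta$. Then $\hat z_1$, $\hat z_2$ and $\hat z_2\hat z_1$ have a common law $\mu$, so $\mu*\mu=\mu$. An idempotent probability measure on a Polish group is the Haar measure of a compact subgroup (Parthasarathy, 1967, Ch. III). Call this subgroup $Q$.

Take two copies $(X_v)$ and $(X'_v)$ of the seven variables that agree on the line $X_{12},X_{13},X_{23}$ and are independent given it. Each of $X_1$ and $X_3$ is independent of the primed copy. So $(X_1,X_2',X_3')$ and $(X_1',X_2',X_3)$ both have the law of $(X_1,X_2,X_3)$.

Both triples produce the value $X_{123}$, the first through $(X_1,X_{23})$ and the second through $(X_3,X_{12})$. They share their second entry, so they produce the same value of $X_{13}$. Thus
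$$\alpha(X_1)X_3'=\alpha(X_1')X_3,\qquad \alpha(X_1)X_3=\alpha(X_1')X_3',$$
where the second equation says that $X_{13}=X'_{13}$. Since $X_1,X_1',X_3$ are independent, $\alpha(X_1')^{-1}\alpha(X_1)$ almost surely has square 1. Its conjugate by $\alpha_0$ is Haar distributed on $Q$. Hence every element of $Q$ has square 1, and $Q$ is abelian. ■

Each key $\kappa$ now has a counterpart $\hat\kappa\in Q$. A $Q$-valued variable $\hat f$ *realizes* a form $f$ with support $U$ if $[U,f+\kappa]$ determines $\hat f+\hat\kappa$ for all four keys. This survives enlarging $U$ and adding a constant to $\hat f$.

**Lemma 10** *Every form has a realization. If $\hat f$ and $\hat g$ realize $f$ and $g$ with support $U$, then $\hat f+\hat g$ realizes $f+g$. If $f$ is a function of $U$, then $[U]$ determines $\hat f$.*

**Proof.** Put $Y=X_{[U,f]}$ and $Z_i=X_{[U,f+z_i]}$. There are Borel functions with $\hat z_2=h(Y,Z_2)$ and $\hat z_1+\hat z_2=h'(Z_1,Z_2)$, so
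$$h(Y,Z_2)+\hat z_1=h'(Z_1,Z_2).$$
Since $[U,f,z_1]\wedge[U,f+z_2]=[U]$, we may freeze $Z_2$ to a function of $X_{[U]}$. Then $h(Y,Z_2)$ becomes a variable $\hat f$ with the required property for the keys $0$ and $z_1$. For either of the other keys $\kappa$, both $[U,f,\kappa]$ and $[U,f+z_1,z_1+\kappa]$ determine $\hat f+\hat\kappa$. Their meet is $[U,f+\kappa]$.

For the second claim, given a key $\kappa$, choose a nonzero key $\kappa'\ne\kappa$. Both $[U,f,g,\kappa]$ and $[U,f+\kappa',g+\kappa+\kappa']$ determine $\hat f+\hat g+\hat\kappa$. Their meet is $[U,f+g+\kappa]$.

The last claim follows from $[U,f]=[U]$. ■

**Lemma 11** *Let $\hat x_i$ realize $x_i$. Then $\hat x$ is Haar distributed on $Q^{13}$. The symbols of $\Pi$ act on $Q$ by continuous endomorphisms that satisfy $\Pi$, and $r\hat x_i$ realizes $rx_i$ for each operator $r$ in use. A realization of a form $f$ with empty support generates the same σ-algebra as $X_{[f]}$.*

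The operators in use are the symbols, the subexpressions of the equations of $\Pi$, and the subexpressions of $rr'\varphi$ for $r,r'\in W$.

**Proof.** We start with the last claim. Put $Y=X_{[f]}$ and $Z=X_{[f+z_1]}$. The variable $Z$ is a function of $(Y,\hat f+\hat z_1)$, and $Y$ is independent of $(Z,\hat f+\hat z_1)$. By Freezing, $Z$ is a function of $\hat f+\hat z_1$. Next, $Y$ is a function of $(Z,\hat z_1)$, hence of $(\hat f,\hat z_1)$. Freezing $\hat z_1$ shows that $Y$ is a function of $\hat f$.

Both $\hat x_i$ and $\hat x_i+\hat z_1$ are independent of $\hat z_1$. So almost every translate of $\hat x_i$ has the law of $\hat x_i+\hat z_1$, which is Haar measure. The $\hat x_i$ are independent because $[x_1,\dots,x_{i-1}]\wedge[x_i]=0$.

A realization of $rx_i$ has the form $r_i(\hat x_i)$ with $r_i$ Borel. For $i\neq j$ we have $[rx_i+rx_j]\le[x_i+x_j]$, so $r_i(p)+r_j(q)$ is almost everywhere a function of $p+q$. Compose with a $\pm1$-valued character $\chi$ and compare Fourier coefficients. This shows that $\chi r_i$ and $\chi r_j$ both equal one character $\chi'$, up to sign. The map $\chi\mapsto\chi'$ is a homomorphism, so it is dual to a continuous endomorphism $\hat r$. There are countably many characters, so $r_i+\hat r$ is almost everywhere constant. Thus $\hat r\hat x_i$ realizes $rx_i$.

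Lemma 10 gives $\hat 1=1$ and $\widehat{r+r'}=\hat r+\hat r'$. It also gives $\hat r=\hat r'$ for each equation $r=r'$ of $\Pi$. Finally, $[rr'x_1+rx_2]\le[r'x_1+x_2]$. So the homomorphism $(p,q)\mapsto\widehat{rr'}p+\hat rq$ is almost everywhere a function of $\hat r'p+q$. It is therefore invariant under translation by $(p,\hat r'p)$, which gives $\widehat{rr'}=\hat r\hat r'$. We now drop the hats on operators. ■

Since $\pi\hat x_1$ is not constant, there is a continuous additive $\chi_0:Q\to\mathbb F_2$ with $c=\chi_0\pi\ne0$. Put $\chi=c\psi$, so that $\chi\varphi=c$. Let $r\in\mathbb F_2[s,t]$ be nonzero, with lexicographically least monomial $s^it^j$. Aperiodicity gives $\pi rs^{-i}t^{-j}\pi=\pi$. Hence
$$c\circ r\neq0\quad\text{for every nonzero } r\in\mathbb F_2[s,t]. \tag{3}$$

Let $D$ be the space of measurable functions $Q^{13}\to\mathbb F_2$ modulo null sets. Let $\|d\|$ be the measure of the set where $d\neq0$. We identify $\mathbb F_2$ with the constants in $D$, and put $\ell_{a,b}(x)=\sum_i\chi(a_ib_i\varphi x_i)$.

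**Proposition 12** *There are functions $\eta_{a,b}:Q^{13}\to D$, for $a,b\in W^{13}$, that tend to $0$ as $x\to0$ and satisfy the following for every $x$.*

**Additivity** $\eta_{a,b}+\eta_{a',b}+\eta_{a+a',b}$ *is a function of $(ax,a'x,bx)$, and likewise in the second index.*

**Balance** $\eta_{ra,b}+\eta_{a,rb}$ *is a function of $(ax,bx)$ when $r\in\{s,t\}$ and $ra,rb\in W^{13}$.*

**Symmetry** $\eta_{a,b}+\eta_{b,a}+\ell_{a,b}$ *is a function of $(ax,bx)$.*

**Proof.** By (2) and Lemmas 10 and 11, the bits $\chi(\hat Y_{a,b})$ satisfy these three conditions almost surely, with $x=\hat x$. Freeze them to functions $\eta^0_{a,b}(\hat x)$. Let $\eta_{a,b}(x)$ be the class of
$$o\mapsto\eta^0_{a,b}(o+x)+\eta^0_{a,b}(o).$$
Translations preserve null sets, so the conditions now hold for every $x$. Translation is continuous in $L^1$, so $\eta_{a,b}(x)\to0$ as $x\to0$. ■

## 5 From functional dependence to bilinear forms

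We first make the family exactly additive. This is a version of the splitting of a biextension in the sense of Mumford (1969). The correction need not be continuous.

**Lemma 13** *Let $V$ be a subspace of $W^n$, and let $\nu$ be a function on $Q^n$. Add five coordinates and put $V^+=V\oplus\mathbb F_2^5$. Suppose that $\eta_a:Q^{n+5}\to D$, for $a\in V^+$, are such that each defect $\eta_a+\eta_{a'}+\eta_{a+a'}$ is a function of $(ax,a'x,\nu)$.*

*Then there are $\eta'_a:Q^n\to D$, additive in $a\in V$, such that $\eta'_a(x)+\eta_a(x,0)$ is a function of $(ax,\nu)$. Moreover $\eta'_a(x)$ is a finite sum of values $\eta_{a_j}(x,w_j)$, where the list of pairs $(a_j,w_j)$ depends only on $a$ and $x$.*

**Proof.** Fix the value of $\nu$ and write the defect as $h_{a,a'}(ax,a'x)$. Constants below may depend on $\nu$ and on the indices. Call the new coordinates $k,l,k_1,k_2,k_3$.

Let $a,a'\in V\oplus\langle k_1,k_2,k_3\rangle$ take the values $p,q$ at some point. Let $\lambda,\lambda'$ be distinct nonzero members of $\langle k,l\rangle$, and change $k,l$ so that $\lambda,\lambda'$ also take the values $p,q$. Sum $\eta$ over the table
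$$\begin{matrix}a&a'&a+a'\\ \lambda&\lambda'&\lambda+\lambda'\\ a+\lambda&a'+\lambda'&a+a'+\lambda+\lambda'\end{matrix}$$
by rows and by columns. The entries of the last row vanish at this point, so
$$h_{a,a'}(p,q)+h_{\lambda,\lambda'}(p,q)+\text{const}=h_{a,\lambda}(p,p)+h_{a',\lambda'}(q,q)+h_{a+a',\lambda+\lambda'}(p+q,p+q). \tag{4}$$
The defect $h_{a,a}$ equals $\eta_0=h_{0,0}$, which is constant. So the case $a'=a$ reads
$$h_{a,\lambda}(p,p)+h_{a,\lambda'}(p,p)=h_{\lambda,\lambda'}(p,p)+\text{const}.$$
Use this in (4), with $\lambda=k$ and $\lambda'=l$, to change each second index on the right to $k$. We find that the family $\eta_a+h_{a,k}(ax,ax)$ has defects $H(ax,a'x)+\text{const}$, where
$$H(p,q)=h_{k,l}(p,q)+h_{k,l}(q,q)+h_{k,k+l}(p+q,p+q)+h_{k,k+l}(0,0).$$

Defects are symmetric, are constant when $a=a'$, and satisfy the cocycle identity. Apply this to $k_1,k_2,k_3$, which take arbitrary values, and use $H(0,0)=0$ to remove the constants. Then $H$ is symmetric, $H(p,p)=0$, and
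$$H(p,q)+H(p+q,q')=H(q,q')+H(p,q+q').$$
Thus $(p,d)+(q,d')=(p+q,\,d+d'+H(p,q))$ makes $Q\times D$ a vector space over $\mathbb F_2$.

Fix an ordered algebraic basis of $Q$. If $p$ is the sum of the basis vectors $p_1,\dots,p_j$, define $\gamma(p)$ by $(p_1,0)+\dots+(p_j,0)=(p,\gamma(p))$. Then $\gamma(p)$ is a finite sum of values of $H$, and $H(p,q)=\gamma(p)+\gamma(q)+\gamma(p+q)$.

The family $\eta_a(x,0)+h_{a,k}(ax,ax)+\gamma(ax)$ therefore has constant defects. Keep it on a fixed basis of $V$ and extend additively. This changes each member only by a function of $\nu$, and gives $\eta'$. Every value of $h$ in the resulting formula is a sum of three values of $\eta$ at a point $(x,w)$, which proves the last claim. ■

Apply the lemma to the first index of $\eta_{a,b}$, with $n=8$, $V=W^3\oplus0$ and $\nu=bx$, for each $b\in W^3\oplus\mathbb F_2^5$. Additivity in the second index, in the sense of Proposition 12, is preserved. Then apply it to the second index, with $n=3$ and $\nu=ax$. By the last claim of the lemma, exact additivity in $a$ survives this step. After subtracting the values at $0$ we have functions
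$$\theta_{a,b}(x)=\eta_{a,b}(x,0)+g_{a,b}(ax,bx),\qquad x\in Q^3,\quad a,b\in W^3, \tag{5}$$
that vanish at $0$ and are additive in $a$ and in $b$.

Let $e_1,e_2,e_3$ be the unit vectors, and put $\Delta F(v,v')=F(v+v')+F(v)+F(v')+F(0)$. Write $\approx$ for equality up to a function that tends to $0$ when all its arguments tend to $0$.

**Lemma 14** *Let $W'\subseteq W$ be a subspace containing $1$. Let $F_{a,b}:Q^3\to D$ be additive in $a\in W'^3$ and in $b\in W'^3$. Suppose that $F_{a,b}(x)=G_{a,b}(ax,bx)$ for some functions $G_{a,b}$. Then there is a bilinear $\beta:Q\times Q\to D$ with*
$$\Delta F_{re_i,r'e_j}(pe_i,qe_j)=\beta(rp,r'q)\qquad(i\ne j,\ \ r,r'\in W').$$
*If only $F_{a,b}(x)\approx G_{a,b}(ax,bx)$, then this formula and the additivity of $\beta$ in each argument hold with $\approx$.*

**Proof.** Let $k$ be the third index. For $a$ and $v$ supported on the coordinates $i,k$, put $\Phi_a(v)=\Delta F_{a,r'e_j}(v,qe_j)$. This is additive in $a$, depends on $v$ only through $av$, and vanishes when $av=0$.

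Taking $a=re_i+e_k$ and $v=pe_i+(rp)e_k$, and then the same with $r=1$, gives
$$\Phi_{re_i}(pe_i)=\Phi_{e_k}((rp)e_k)=\Phi_{e_i}((rp)e_i).$$
Now take $a=e_i+e_k$ and compare $v=pe_i+p'e_k$ with $v=(p+p')e_i$. This shows that $\Phi_{e_i}(pe_i)$ is additive in $p$.

The same arguments apply to the second index. Any two ordered pairs $(i,j)$ are connected by changing one entry at a time, so $\beta(p,q)=\Delta F_{e_1,e_2}(pe_1,qe_2)$ serves for all of them. The proof uses finitely many continuous linear substitutions, so it also holds with $\approx$. ■

For a function $\beta$ on $Q\times Q$ put $\beta^T(p,q)=\beta(q,p)$ and $(d_r\beta)(p,q)=\beta(rp,q)+\beta(p,rq)$.

**Proposition 15** *There are bilinear maps $m,u_s,u_t:Q\times Q\to D$ with*
$$m(q,q)=c(q),\qquad d_sm=u_s+u_s^T,\qquad d_tu_s=d_su_t. \tag{6}$$
*There is also a function $f:Q\times Q\to D$, additive in each argument up to $\approx$, with $m\approx f+f^T$, $u_s\approx d_sf$ and $u_t\approx d_tf$.*

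**Proof.** Put
$$S_{a,b}=\theta_{a,b}+\theta_{b,a}+\ell_{a,b},\qquad T^r_{a,b}=\theta_{ra,b}+\theta_{a,rb}.$$
For $T^s$ the coefficients lie in $\langle1,t\rangle$, and for $T^t$ they lie in $\langle1,s\rangle$. By (5), Symmetry and Balance, the exact form of Lemma 14 applies to $S,T^s,T^t$. It gives $m,u_s,u_t$. The approximate form applies to $\theta$ and gives $f$. The three approximate equations follow from the definitions of $S$ and $T^r$, because $\ell_{e_1,e_2}=0$.

With $a=e_1$ and $b=e_2$ we have
$$S_{sa,b}+S_{a,sb}=T^s_{a,b}+T^s_{b,a},\qquad T^s_{ta,b}+T^s_{a,tb}=T^t_{sa,b}+T^t_{a,sb}.$$
Applying $\Delta$ at $(pe_1,qe_2)$ gives the last two equations of (6).

For the first, let $S_{ij}(p,q)$ be the value of $S_{e_i,e_j}$ when $x_i=p$ and $x_j=q$. At $x=(q,q,q)$ both $e_1+e_2$ and $e_1+e_3$ vanish, hence so does $S_{e_1+e_2,e_1+e_3}$. Since $S_{e_1,e_1}(x)=c(x_1)$, expanding gives
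$$c(q)=S_{12}(q,q)+S_{13}(q,q)+S_{23}(q,q).$$
For each of these three pairs, $m(q,q)=S_{ij}(q,q)+S_{ij}(q,0)+S_{ji}(q,0)$. Adding them gives
$$m(q,q)=c(q)+\sum_{i\ne j}S_{ij}(q,0).$$
For fixed $j$, the two terms of the sum add up to the value of $S_{e_i+e_k,e_j}$ at $x_i=x_k=q$, $x_j=0$. That value is zero. ■

## 6 Finite rank

In the database of Example 6, the equations (6) are solved by the constant term of $pq$ together with $u_s=u_t=0$. That form has infinite rank. We show that the approximate equations, which come from measurability, force finite rank.

We use the linearity test of Blum et al. (1993) in the following weak form. If a map between finite abelian groups fails to be additive on a fraction $\delta$ of all pairs, then it differs from some homomorphism on a fraction at most $6\delta$ of all points.

**Lemma 16** *The equations (6) have a solution in $\mathbb F_2$-valued bilinear forms of finite rank.*

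**Proof.** Let $\varepsilon=10^{-5}$. The characters of $Q$ are two-valued and separate points, so the open subgroups form a neighbourhood base at $0$. Choose an open subgroup $N$ on which all five approximate equations of Proposition 15 have errors of norm at most $\varepsilon$. The subgroup $N'=N\cap s^{-1}N\cap t^{-1}N$ has finite index. Let $E'$ be a finite subspace of $N'$, and put $E=E'+sE'+tE'\subseteq N$.

Choose representatives for the values of $f,m,u_s,u_t$ on $E\times E$. A random point $o\in Q^{13}$ then gives a function $f_o:E\times E\to\mathbb F_2$. Let $\delta_1,\delta_2$ be its failure rates for additivity in the two arguments. Each has mean at most $\varepsilon$.

Replace each $f_o(\cdot,q)$ by a nearest linear functional $\lambda_q$. This changes a fraction at most $6\delta_1$ of the values. A nonzero functional is nonzero at half the points, so $q\mapsto\lambda_q$ has failure rate at most $2(\delta_2+18\delta_1)$. A second use of the test gives a bilinear form $b_o$ at distance at most $222\delta_1+12\delta_2$ from $f_o$. The mean distance is at most $234\varepsilon$.

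Fix $p,q\in E$ and choose $v,v'\in E$ uniformly. Except with probability $3\varepsilon$, the value $f_o(p,q)$ is the sum of $f_o$ over the four points $(v,v')$, $(p+v,v')$, $(v,q+v')$, $(p+v,q+v')$. Each of these points is uniform. So $f_o(p,q)\ne b_o(p,q)$ has probability at most $3\varepsilon+4\cdot234\varepsilon=939\varepsilon$.

Consequently each of the bilinear forms
$$m_o+b_o+b_o^T,\qquad (u_s)_o+d_sb_o,\qquad (u_t)_o+d_tb_o \tag{7}$$
is nonzero at a given point of $E'\times E'$ with probability at most $1879\varepsilon$. A nonzero bilinear form is nonzero on at least a quarter of all pairs. Since $3\cdot4\cdot1879\varepsilon<1$, with positive probability all three forms vanish on $E'\times E'$.

For almost every $o$, evaluation at $o$ is a linear functional on the span of $1$ and the finitely many members of $D$ involved. Choose $o$ with both properties. Extend the functional to $D$, and extend $b_o$ bilinearly to $Q\times Q$. Then (7) defines forms on all of $Q\times Q$. They satisfy (6), because adding $(b+b^T,d_sb,d_tb)$ preserves those equations.

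So for every finite subspace $E'\subseteq N'$ some solution vanishes on $E'\times E'$. The solutions form a compact set under pointwise convergence, so some solution vanishes on $N'\times N'$. Since $N'$ has finite codimension, its three forms have finite rank. ■

**Lemma 17** *If (3) holds, then (6) has no solution in $\mathbb F_2$-valued bilinear forms of finite rank.*

**Proof.** Let $M$ be the space of all linear functionals on $Q$. It is an $\mathbb F_2[s,t]$-module, and the forms of finite rank are the elements of $M\otimes_{\mathbb F_2}M$. The form $m+c\otimes c$ vanishes on the diagonal. Expanding it in linearly independent functionals shows that it equals $v+v^T$ for some $v\in M\otimes M$.

Let $F=\mathbb F_2(s,t)$. By (3), $c$ remains nonzero when scalars are extended to $F$. So some module homomorphism $M\to F$ sends $c$ to $1$. Apply it to both factors, and keep the same letters for the images in $F\otimes_{\mathbb F_2}F$.

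This ring is $\mathbb F_2[s,t,s',t']$ with all nonzero products $r(s,t)\,r'(s',t')$ inverted. It is a domain in which $s+s'$ is prime and does not divide $t+t'$. The operators $d_s$ and $d_t$ become multiplication by $s+s'$ and $t+t'$.

The last equation of (6) now gives $u_s=(s+s')w$ for some $w$, and the middle one gives $m=w+w^T$. Hence
$$1\otimes1=(v+w)+(v+w)^T.$$
The multiplication map $F\otimes F\to F$ sends the left side to $1$ and the right side to $0$. ■

Lemmas 16 and 17 contradict each other, and Theorem 7 is proved.

## 7 The laws of probabilistic lattices

A *rule* says that finitely many lattice equations imply another lattice equation.

**Theorem 18** *There is a rule that holds in every probabilistic lattice and fails in a relational lattice represented on a countable set. In particular, some finitely generated relational lattice is not probabilistic.*

**Proof.** Take $\Pi_1$ and $K$ from Example 6. The rule "$\Sigma(\Pi_1)$ implies $[\pi x_1]=0$" holds in every probabilistic lattice by Theorem 7. In $L(K)$, which is represented on the countable set $G(K)$, the premises hold and the conclusion fails. The same is true in the sublattice generated by the finitely many named elements. ■

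One might hope to repair this by adding the missing laws as axioms.

**Theorem 19** *No set of first-order sentences in the language of lattices defines the class of probabilistic lattices.*

**Proof.** Let $\Pi_\infty$ consist of (1) and the equations $\pi s^it^j\pi=0$ for all $(i,j)\ne(0,0)$. For odd $d$ put
$$K_d=\mathbb F_2[s,t]/(s^d-1,\ t^d-1),$$
and let $\pi$ take the constant term. Squaring permutes the monomials, so it has an inverse $\psi$.

Any finite part of $\Pi_\infty$ holds in $K_d$ for large $d$. So any finite part of $\Sigma(\Pi_\infty)$ holds in some $L(K_d)$, with $[\pi x_1]\ne0$. That lattice is probabilistic because $G(K_d)$ is finite. If the class were first-order definable, the compactness theorem would give a probabilistic lattice satisfying all of $\Sigma(\Pi_\infty)$ with $[\pi x_1]\neq0$. This contradicts Theorem 7. ■

For the last result we use the embedding theorem of Belyaev (1978). It says that a finitely generated associative $\mathbb F_2$-algebra with a recursively enumerable set of defining equations embeds in a finitely presented one. We do not need the embedding to preserve a unit.

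**Theorem 20** *The set of rules that hold in all probabilistic lattices is not recursively enumerable.*

**Proof.** For the $k$-th Turing machine consider the following equations in $s,t,s^{-1},t^{-1},\pi$:

1. The equations (1), except $\psi\varphi=1$.
2. $\pi s^it^j\pi=0$, if $(i,j)\neq(0,0)$ and the machine has not halted within $\max(|i|,|j|)$ steps.
3. $s^{2n+1}=t^{2n+1}=1$, if the machine halts at step $n$.

They can be enumerated uniformly in $k$. They have a solution with $\pi\ne0$, on $K_{2n+1}$ if the machine halts at step $n$ and on the algebra of Example 6 otherwise. By taking direct sums of copies we put each solution on the same space $E$ of countably infinite dimension.

Let $B$ be the algebra without unit with generators $\alpha_1,\dots,\alpha_5,\beta,\gamma$ and the following defining equations. For each $k$, take the equations above with $1+\alpha_j\beta^k\gamma$ $(j=1,\dots,4)$ in place of $s,t,s^{-1},t^{-1}$, and $\alpha_5\beta^k\gamma$ in place of $\pi$. The constant terms cancel.

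Each $\alpha_5\beta^k\gamma$ is nonzero in $B$. To see this, identify $E$ with $E\oplus E\oplus\cdots$. Let $\gamma$ be the inclusion of the summand with index $0$, and let $\beta$ be the shift. Then $\alpha_j$ can be chosen on the summand with index $k$ so that $\alpha_j\beta^k\gamma$ is any prescribed operator. We prescribe the solutions above.

Embed $B$ in a finitely presented algebra and adjoin a unit, obtaining $C$. Let $\Pi^k$ consist of a fixed finite presentation of $C$, the equations (1), and five equations identifying $s,t,s^{-1},t^{-1},\pi$ with the expressions belonging to $k$. The rule "$\Sigma(\Pi^k)$ implies $[\pi x_1]=0$" is computable from $k$.

If the machine never halts, then $\Pi^k$ is aperiodic. By Theorem 7 the rule holds in every probabilistic lattice.

Suppose that the machine halts at step $n$. Let $K=\mathrm{Hom}(C,\mathbb F_2)$ with the topology of pointwise convergence. It is compact and metrizable. The algebra $C$ acts on it continuously by $(rx)(v)=x(vr)$, and $\pi$ acts nontrivially.

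The operators $s,t$ act through $K_{2n+1}$, which is a product of finite fields. So $C$ is a direct sum of simple $K_{2n+1}$-modules, and $K$ is a topological product of such modules. Identify each factor with a quotient field of $K_{2n+1}$ and multiply coordinatewise. Then $s$ and $t$ are multiplications, and squaring has a continuous inverse $\psi$.

Thus $K$ is a $\Pi^k$-algebra, $G(K)$ is a compact metrizable group, and all the named normal subgroups are closed. By Example 3 the rule fails in a probabilistic lattice.

An enumeration of the valid rules would therefore enumerate the machines that never halt, which is impossible. ■

## 8 Discussion

For lattices in which any two elements are independent given their meet, the proposal to replace probability by functional dependence has different answers in two cases.

**Finite sample spaces** The replacement loses no lattices and gains none. By Theorem 4 the table itself supplies a distribution with all the required independences.

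**Arbitrary sample spaces** Probability imposes further laws. Unlike the laws of databases they cannot be listed effectively, and even taken together they do not characterize the probabilistic lattices.

The counterexample has to be both infinite and nonabelian. Finite tables are covered by Theorem 4. The subgroup lattice of a countable abelian group is probabilistic, by Example 3 applied to the dual group. In $G(K)$ the lattice records the multiplication of $K$ through the identity $\varphi(x)=x\cdot x$. A database can accommodate a multiplication of infinite rank, while random variables force a finite-rank substitute for it.

Three questions remain open. We do not know whether every probabilistic lattice is relational, whether the lattice in Theorem 18 can be taken to be finite, or whether the rule can be replaced by an identity.

## References

Andersson, S. A., Madigan, D., Perlman, M. D., & Triggs, C. M. 1995. On the relation between conditional independence models determined by finite distributive lattices and by directed acyclic graphs. *J. Statist. Plann. Inference*, 48, 25–46.

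Anonymous. n.d. *A Lattice Approach to Bayesian Networks*. Manuscript.

Belyaev, V. Ya. 1978. Subrings of finitely presented associative rings. *Algebra and Logic*, 17, 407–414.

Birkhoff, G. 1967. *Lattice Theory*. Third edn. American Mathematical Society.

Blum, M., Luby, M., & Rubinfeld, R. 1993. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*, 47, 549–595.

Haiman, M. 1985. Proof theory for linear lattices. *Adv. Math.*, 58, 209–242.

Herrmann, C. 2025. *Some remarks on lattices of equivalences*. arXiv:2507.20605.

Jónsson, B. 1953. On the representation of lattices. *Math. Scand.*, 1, 193–206.

Jónsson, B. 1959. Representation of modular lattices and of relation algebras. *Trans. Amer. Math. Soc.*, 92, 449–464.

Kallenberg, O. 2002. *Foundations of Modern Probability*. Second edn. Springer.

Kohlas, J. 2018. *Information and Set Algebras: Interpretation and Uniqueness of Conditional Independence*. arXiv:1804.02840.

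Kühne, L., & Yashfe, G. 2022. *On entropic and almost multilinear representability of matroids*. arXiv:2206.03465.

Li, C. T. 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory*, 69, 3493–3510.

Matúš, F. 1999. Matroid representations by partitions. *Discrete Math.*, 203, 169–194.

Mumford, D. 1969. Bi-extensions of formal groups. *In: Algebraic Geometry (Bombay, 1968)*. Oxford University Press.

Pálfy, P. P., & Szabó, Cs. 1995. An identity for subgroup lattices of Abelian groups. *Algebra Universalis*, 33, 191–195.

Parthasarathy, K. R. 1967. *Probability Measures on Metric Spaces*. Academic Press.

Rota, G.-C. 2001. Twelve problems in probability no one likes to bring up. *In: Algebraic Combinatorics and Computer Science*. Springer.

Studený, M. 1992. Conditional independence relations have no finite complete characterization. *In: Transactions of the 11th Prague Conference on Information Theory*, vol. B. Kluwer.

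Worley, D. R. 2024. *A survey of lattice properties: modular, Arguesian, linear, and distributive*. arXiv:2403.19677.

Yan, C. H. 1999. The theory of commuting Boolean sigma-algebras. *Adv. Math.*, 144, 94–116.
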